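\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{hyperref}

\newcommand{\norm}[1]{\left\lVert #1\right\rVert}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Lin}{\mathrm{Lin}}

\theoremstyle{definition}
\newtheorem{exmp}{Example}[section]
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]

\title{Survivorship Bias in Neuron Resets:\\ How Resetting Only Inactive Neurons Can Make a ReLU Network Linear}
\author{Claude}
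\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A standard remedy for plasticity loss is to detect inactive neurons and reinitialize them, treating the reset of an active neuron as an error. We show that a network can depend on exactly these errors. We study SGD on both layers of a ReLU network with one hidden layer of any width, zero initial output weights and a Lipschitz loss. Inputs come from a finite set in an open half-space, and labels are arbitrary. We assume that a neuron which is silent on some input has a fixed chance of being reset soon, and that the step size is small on this time scale. Up to constant factors and an explicit error term, the network's sensitivity to nonlinear targets then equals the rate at which it resets neurons that have \emph{always} been active. For Self-Normalized Resets (SNR) this rate is zero. With a coercive loss, SNR therefore does no better in the long run than a linear model, up to an error that vanishes with the step size. We prove a similar collapse at every depth in an infinite-width limit. We also give two tasks on which a perfect dead-neuron detector fails at every width and every step size below one, while a wide network without resets succeeds. Finally, adding random resets and a maturity threshold to any rule gives a wide one-hidden-layer network regret $O(\Delta^{-1/2})$ on every task of length $\Delta$, for targets of bounded kernel norm.
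\end{abstract}

\section{Introduction}

\emph{Plasticity loss} is the decline in a network's ability to learn as it is trained on one task after another \citep{dohare2024}. It often comes with ReLU neurons that have stopped firing, and a widely used response is to find these neurons and draw their weights afresh \citep{sokar2023,dohare2024,farias2024}.

\citet{farias2024} gave this practice a theory in two parts. First, gradient descent with an ideal detector of inactivity learns a single ReLU even when the target is chosen against the initialization. Second, detection is a sequential hypothesis test, in which resetting a live neuron is a type-1 error. The optimal test yields their algorithm, Self-Normalized Resets (SNR). Both parts concern one neuron at a time. They leave open the question that motivates them: does accurate detection and replacement of inactive neurons keep a \emph{network} plastic?

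We show that it need not, and that the resets themselves can be what destroys plasticity. A reset rule decides which neurons survive. A neuron that is silent on some input will sooner or later meet a run of examples on which it looks dead, and will be replaced. A neuron that fires on every input never looks dead. Each position in the network is thus redrawn until it holds a neuron of the second kind. Such a neuron is linear on the data, and so is a network made of them. The process ends with no dead neurons and no ability to learn a nonlinear target.

For one layer of frozen weights this is a simple observation. The difficulty is that the weights are trained. Over an unbounded horizon every neuron can move far from its initialization, SGD can push linear neurons back across the kink of the ReLU, and a few neurons of large norm could supply all the nonlinearity that is needed. We control these effects by accounting for the squared norm that enters and leaves the network. For one hidden layer the argument needs no linearization around the initial weights, no bound on the weights and no model of the labels.

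\subsection{Contributions}

Throughout, output weights start at zero and the loss is Lipschitz. All results except the third concern one hidden layer.

\begin{enumerate}
\item \textbf{Plasticity Is Governed by False Alarms.} Consider a finite input set in a half-space, a rule that puts every partly silent neuron at risk of a reset, and a small step size. Theorem~\ref{thm:law} bounds the network's tangent kernel in nonlinear directions, from above and below, by the rate at which the rule resets neurons that have always been active. The upper bound has a constant factor and an explicit additive error. Both bounds hold at every width and horizon.

\item \textbf{SNR Collapses to a Linear Model.} That rate is zero for SNR. In the same setting, with a coercive loss, Theorem~\ref{thm:regret} shows that its regret is essentially no smaller than that of the best linear model. With width $m$ and step size of order $1/m$, the error after $T$ steps is $O(1/T+1/m)$. The time to collapse is bounded independently of the width.

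\item \textbf{Depth Does Not Help.} Take any depth, Gaussian weights and biases, i.i.d.\ inputs from a finite set, and step size of order $1/m$. Under a per-neuron inactivity rule with bounded thresholds, the infinite-width network becomes affine exponentially fast (Theorem~\ref{thm:deep}).

\item \textbf{Perfect Detection Does Not Help.} On a two-point problem with a long first task, the ideal detector prevents the second task from ever being learned, at every width and every step size below one. A wide network without resets learns it (Theorem~\ref{thm:oracle}).

\item \textbf{A Repair.} Random resets and a maturity threshold can be added to any rule. For a wide network, tasks fixed in advance and targets of bounded kernel norm, every task then has the regret guarantee of the first (Theorem~\ref{thm:repair}).
\end{enumerate}

\subsection{Related Literature}

\textbf{Reset Methods.} ReDO \citep{sokar2023} resets neurons of low average activation, and SNR \citep{farias2024} resets neurons after an unusually long silence. Continual Backprop (CBP) \citep{dohare2024} replaces mature neurons of low utility at a fixed rate, whether or not any are dead. Our repair borrows both the maturity threshold and the steady replacement from CBP.

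\textbf{Always-Active Neurons.} \citet{lyle2024} identified linearized, or ``zombie'', units as a mechanism of plasticity loss and attributed them to the gradient updates that follow a change of task. Closest to our work, \citet{robine2026} observe that on Continual ImageNet ReDO largely removes dead units but leaves very high firing rates, although they do not see this on class-incremental CIFAR-100. \citet{fang2026} question the dead-unit hypothesis by following individual units. These studies are empirical. We know of no earlier proof that resets make a trained network linear, or that false alarms are needed to prevent it.

\textbf{Theory of Plasticity and Resets.} \citet{joudaki2026} describe invariant manifolds of frozen and cloned units that gradient descent cannot leave. In our setting, the reset rule carries a randomly initialized network to the degenerate state and holds it there. On the positive side, \citet{wei2019} prove global convergence for an infinitely wide regularized network on a fixed task when neurons are resampled at random.

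\textbf{Techniques.} Lemma~\ref{lem:charge} is a weighted inequality in the spirit of Little's law \citep{little1961}. Comparing a deep network with one whose hidden layers are untrained follows \citet{daniely2017}. Theorem~\ref{thm:repair} combines online gradient descent \citep{zinkevich2003}, random features \citep{rahimi2008}, and the idea of tracking a changing target by mixing in the prior \citep{herbster1998}.

\subsection{Roadmap of the Paper}

Section~\ref{sec:algo} defines the training process and the reset rules. Section~\ref{sec:theory} states the results, and Section~\ref{sec:discussion} discusses their scope. Complete proofs are in Appendices~\ref{app:law}--\ref{app:repair}.

\section{Algorithm}\label{sec:algo}

Let $\X$ be a finite subset of the unit ball of $\R^d$. Biases are modeled by a constant input coordinate. With $\sigma(z)=\max(z,0)$, the network at time $t=1,2,\dots$ is
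\[
f_t(x)=\sum_{j=1}^m a_{j,t}\,\sigma(w_{j,t}^\top x).
\]
We call $j$ a \emph{slot}, and its current occupant $\theta_{j,t}=(a_{j,t},w_{j,t})$ a \emph{neuron}. A \emph{fresh} neuron has $a=0$ and an independent $w\sim\nu$, where $\nu$ is a distribution on the sphere of radius $\omega>0$. At time $1$ all neurons are fresh. The loss $l(u,y)\ge0$ is differentiable and $1$-Lipschitz in $u$, and $l(0,y)\le1$. The logistic loss and the Huber loss with $|y|\le 1$ are examples.

Let $\F_t$ be the history before step $t$, including the weights at time $t$. At step $t$ a task $\mu_t$ is chosen, possibly at random and depending on $\F_t$, and an example $(x_t,y_t)\sim\mu_t$ is drawn. With step size $\alpha$, put $s_t=-\alpha\,\partial_u l(f_t(x_t),y_t)$, so that $|s_t|\le\alpha$. SGD maps each neuron $\theta=(a,w)$ to
\begin{equation}\label{eq:sgd}
\theta^+=\bigl(a+s_t\,\sigma(w^\top x_t),\;\; w+s_t\,a\,x_t\,\one\{w^\top x_t>0\}\bigr).
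\end{equation}
A \emph{reset rule} then picks a set $S_t$ of slots, using anything observed so far and its own randomness. These slots receive fresh neurons, which are born at time $t+1$ with age $0$. In the other slots $\theta_{j,t+1}=\beta\,\theta_{j,t}^+$. Here $\beta\in[3/4,1]$ is a weight decay factor, and $\beta=1$ is plain SGD. We write
\[
\gamma=\alpha m\omega^2
\]
for the step size as seen by the output of a fresh network.

A neuron \emph{fires} on $x$ if $w^\top x>0$ and is \emph{silent} on $x$ otherwise. A rule is \emph{silence-triggered} if it resets a neuron at step $t$ only when that neuron is silent on $x_t$. A rule has \emph{patience} $r$ if no neuron survives $r$ consecutive silent steps. The following rules are all silence-triggered.

\begin{itemize}
\item \textbf{Bounded thresholds.} A neuron is reset when its current run of silent steps reaches a threshold between $1$ and $r$, which may depend on its history. This covers fixed thresholds. It also covers SNR with an estimated mean inter-firing time, provided the estimate is bounded, for instance by the length of the trailing window.
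\item \textbf{Exact SNR.} Let $p$ be the neuron's current firing probability under $\mu_t$, and fix $\eta\in(0,1)$. The neuron is reset after $k\ge1$ consecutive silent steps if $(1-p)^{k-1}\le\eta$, and at once if $p=0$.
\item \textbf{The perfect detector.} A neuron is reset exactly when $p=0$. This is the reset oracle of \citet{farias2024} with threshold zero.
\end{itemize}

Algorithm~\ref{alg:lottery} is our repair. It is deliberately not silence-triggered.

\begin{algorithm}[ht]
\DontPrintSemicolon
\caption{Resets with a Lottery}\label{alg:lottery}
\KwIn{Any base rule, such as SNR, and an integer $\Delta\ge2$}
\For{$t=1,2,\dots$}{
\textbf{Train:} apply the update \eqref{eq:sgd}\;
\textbf{Base resets:} run the base rule on the neurons of age at least $2\Delta$\;
\textbf{Lottery:} reset each slot independently with probability $1/\Delta$\;
}
\end{algorithm}

\begin{exmp}[The random label problem]\label{ex:random}
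Let $\X$ consist of $n>d$ points with the same positive last coordinate. Inputs are i.i.d.\ uniform on $\X$. Every $\Delta$ steps, each point is given a new independent uniform label in $\{-1,1\}$. The loss is the Huber loss, $\nu$ is uniform on the unit sphere, and $\beta=1$. This is a regression analogue of the Random Label MNIST benchmark.
\end{exmp}

\section{Theoretical Analysis}\label{sec:theory}

We first relate plasticity to false alarms and deduce the collapse of SNR. We then ask whether depth or better detection avoids the problem, and finish with the repair.

\subsection{Preliminaries}

For $f:\X\to\R$, let $\norm f_\infty=\max_{x\in\X}|f(x)|$ and $L_t(f)=\E_{\mu_t}[l(f(x),y)]$. Let $\Lin$ be the space of linear functions on $\X$, and let $\dist$ be distance in $\norm\cdot_\infty$. The \emph{average regret} and the \emph{linear gap} are
\[
R_T=\frac1T\sum_{t=1}^T\E\Bigl[L_t(f_t)-\inf_f L_t(f)\Bigr],\qquad
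\Gamma_T=\frac1T\sum_{t=1}^T\E\Bigl[\inf_{f\in\Lin}L_t(f)-\inf_fL_t(f)\Bigr].
\]
Thus $\Gamma_T$ is the regret of using the best linear model for each task.

A neuron is \emph{always-on} if it fires on every $x\in\X$, and \emph{exposed} otherwise. A reset is \emph{healthy} if the neuron has been always-on at every time since its birth. For a test of inactivity, a healthy reset is the clearest possible false alarm. The rate of healthy resets is
\[
\phi_T=\frac1{mT}\,\E[\text{number of healthy resets at steps }1,\dots,T-1].
\]

To measure plasticity, call $v\in\R^\X$ a \emph{nonlinear direction} if $\sum_xv_xx=0$ and $\sum_x|v_x|=1$. The normalized XOR pattern on the corners of a square is an example. With the convention $\sigma'(0)=0$, define
\[
K_t(v)=\Bigl\lVert\nabla_\theta\sum_xv_xf_t(x)\Bigr\rVert^2,\qquad
\Pi_T(v)=\frac{\frac1T\sum_{t=1}^T\E[K_t(v)]}{\E[K_1(v)]},
\]
where the gradient is taken in all the weights. The quantity $K_t(v)$ is the quadratic form of the tangent kernel. It is the squared norm of the loss gradient on a task whose weighted residual is $v$. So $\Pi_T(v)$ compares the speed of descent on such a task with that of a fresh network. We have $\E[K_1(v)]=m\omega^2k_0(v)$, where $k_0(v)=\omega^{-2}\E_\nu[(\sum_xv_x\sigma(w^\top x))^2]$.

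\begin{assumption}[Half-space]\label{as:half}
For some $\delta\in(0,1]$,
\[
q:=\nu\Bigl\{w:\ \min_{x\in\X}w^\top x\ge\delta\max_{x\in\X}w^\top x>0\Bigr\}>0.
\]
\end{assumption}

For uniform $\nu$ this says that $\X$ lies in an open half-space. That is true of any inputs with a bias coordinate, and of nonzero images with nonnegative pixels.

\begin{assumption}[Detection]\label{as:detect}
There are an integer $r\ge1$ and $\xi\in(0,1]$ with the following property. If a neuron is exposed at time $t$, then with probability at least $\xi$ given $\F_t$ there is $u\in\{t,\dots,t+r-1\}$ such that it is silent on $x_t,\dots,x_u$ and is reset at step $u$. We call $H=r/(\xi\beta^{2r})$ the \emph{detection time}.
\end{assumption}

\begin{assumption}[Coercivity]\label{as:coercive}
There is $\kappa$ such that $\norm f_\infty\le\kappa\,(1+\E[L_t(f)\mid\F_t])$ for all $f$ and $t$.
\end{assumption}

\begin{proposition}\label{prop:rules}
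In (a), (b) and (d), suppose that $\Pp(x_t=x\mid\F_t)\ge\pi>0$ for all $x$ and $t$.
\begin{enumerate}
\item[(a)] Any rule with patience $r$ satisfies Assumption~\ref{as:detect} with $\xi=\pi^r$.
\item[(b)] If all tasks have the same input distribution, exact SNR satisfies it with $r=1+\lceil\pi^{-1}\ln(1/\eta)\rceil$ and $\xi=\eta\pi^2$.
\item[(c)] The perfect detector satisfies it with $r=1$ if, for all $x$ and $t$, the task $\mu_t$ has $x$ as its only input with probability at least $\xi$ given $\F_t$.
\item[(d)] The Huber loss with $|y|\le1$ satisfies Assumption~\ref{as:coercive} with $\kappa=2/\pi$. So does the logistic loss if each pair $(x,\pm1)$ has conditional probability at least $\pi$.
\item[(e)] If $\nu$ is uniform and $\X$ consists of $n$ points $(x',1)/\sqrt2$ with $\norm{x'}\le1$, then Assumption~\ref{as:half} holds with $\delta=1/3$ and $q\ge n^{-4-o(1)}$, uniformly in $d$.
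\end{enumerate}
\end{proposition}

\subsection{Characterizing Plasticity by the Rate of False Alarms}

Let $F_T=\frac1T\sum_{t\le T}\E\norm{f_t}_\infty$. Under Assumption~\ref{as:coercive}, $F_T$ is bounded whenever the average loss is.

\begin{theorem}\label{thm:law}
Suppose that Assumptions~\ref{as:half} and~\ref{as:detect} hold and that $\alpha H\le1/4$. For any width $m$ and horizon $T$, set
\[
\Err_T=\frac1q\Bigl(\phi_T+\frac1T+\frac{4\alpha}\delta\Bigr)+\frac{5\alpha^2F_T}\gamma .
\]
Then, for every nonlinear direction $v$ with $k_0(v)>0$,
\begin{equation}\label{eq:law}
\phi_T\;\le\;\Pi_T(v)\;\le\;\frac{2H}{k_0(v)}\,\Err_T .
\end{equation}
Moreover,
\begin{equation}\label{eq:linear}
\frac1T\sum_{t=1}^T\E[\dist(f_t,\Lin)]\;\le\;6H^2\gamma\,\Err_T .
\end{equation}
\end{theorem}

Fix $\X$, $\nu$, $\gamma$ and $H$, and let $m$ and $T$ tend to infinity in any way, with $F_T$ bounded. By \eqref{eq:law}, plasticity stays bounded away from zero \emph{if and only if} the rate of healthy resets does. The same rate limits what the network can learn.

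\begin{theorem}\label{thm:regret}
Suppose that Assumptions~\ref{as:half}--\ref{as:coercive} hold and that $\alpha H\le1/4$. Then for every $m$ and $T$,
\[
R_T\;\ge\;\Gamma_T-6H^2\left[\frac\gamma q\Bigl(\phi_T+\frac1T+\frac{4\alpha}\delta\Bigr)+10\kappa\alpha^2\right].
\]
Every silence-triggered rule has $\phi_T=0$. For such a rule, with $\gamma$, $\omega$ and the constants in the assumptions fixed,
\[
R_T\ge\Gamma_T-O\Bigl(\frac1T+\frac1m\Bigr).
\]
\end{theorem}

\textbf{Remarks.} Theorem~\ref{thm:regret} does not rely on a specially built sequence of tasks. In the setting of Proposition~\ref{prop:rules}(a) or (b), with the Huber loss, it holds for every label process with $|y|\le1$, including a task that never changes. It also covers the feature-learning scale $m\omega^2=1$, where the error for silence-triggered rules is $O(\alpha/T+\alpha^2)$.

For exact SNR with $\beta=1$ and uniform inputs as in Proposition~\ref{prop:rules}(e), the constants $H$ and $1/q$ are polynomial in $n$ and $1/\eta$ and do not depend on $d$. This comes from self-normalization, which gives every exposed neuron a chance of order $\eta$ of being reset, up to factors of $n$.

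\subsection{Deep Networks}\label{sec:deep}

Consider $J$ hidden layers of width $m$:
\[
h^0=x,\qquad z^k=W^kh^{k-1}+b^k,\qquad h^k=\sigma(z^k),\qquad f=a^\top h^J.
\]
Hidden weights are initialized as independent $\mathcal N(0,2/\text{fan-in})$ variables, biases as independent $\mathcal N(0,1)$ variables, and $a=0$. All parameters are trained by SGD with step size $\gamma/m$, for a fixed $\gamma>0$, without weight decay. Resets apply in every hidden layer. The outgoing weights of all neurons reset at a step are first set to zero, and their incoming weights and biases are then redrawn.

\begin{theorem}\label{thm:deep}
Fix any depth $J$ and finite set $\X$, and let the inputs be i.i.d.\ with full support on $\X$. Let the rule be silence-triggered with patience $r$, and let its decision for a neuron be a fixed function of $t$ and that neuron's own firing record. Then for almost every input sequence there are $C,c>0$ such that, for any labels and every $t$,
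\[
\lim_{m\to\infty}\Pp\bigl(\dist(f_t,\mathrm{Aff})>Ce^{-ct}\bigr)=0 .
\]
Here $\mathrm{Aff}$ is the space of affine functions on $\X$, and the probability is conditional on the inputs.
\end{theorem}

The new obstacle is that a reset removes an input from every neuron in the next layer, so an always-on neuron may not stay so. We show by induction on the layer that the total disturbance from below is finite. A fresh neuron therefore has a fixed chance of withstanding all of it.

\subsection{A Perfect Detector at Every Step Size}

The results so far need a small step size. One might hope that an error-free detector, long tasks and a larger step size would make resets harmless. To test this, let $\X=\{e_1,e_2\}\subset\R^2$. Up to a rotation and a scaling, these are the points $\pm1$ of the real line with a bias coordinate. Use the logistic loss, uniform $\nu$ and $\beta=1$. \emph{Task A} presents $(e_2,+1)$ for $T_A$ steps. \emph{Task B} then presents $(e_1,-1)$ and $(e_2,+1)$ with equal probability forever.

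\begin{theorem}\label{thm:oracle}
For every $m\ge1$, $\omega>0$, $\alpha\in(0,1)$ and $\varepsilon>0$, the following hold for all sufficiently large $T_A$.
\begin{enumerate}
\item[(a)] With the perfect detector, $L_t(f_t)\ge\frac12\ln2$ for all $t>T_A$, with probability at least $1-\varepsilon$.
\item[(b)] Without resets, $L_t(f_t)\to0$ with probability at least $1-\varepsilon-2(3/4)^m$.
\end{enumerate}
\end{theorem}

For a single neuron, \citet{farias2024} show that a reset oracle succeeds where gradient descent fails. In a network the comparison can be reversed, because the neurons that are dead on one task may be the ones that the next task needs.

\subsection{Restoring Plasticity with a Lottery}

Say that $f$ has \emph{kernel norm at most} $B$ if $f(x)=\E_\nu[c(w)\sigma(w^\top x)]$ on $\X$ for some function $c$ with $\omega^2\E_\nu[c^2]\le B^2$.

\begin{theorem}\label{thm:repair}
Let $l$ be convex in $u$ and let $\beta=1$. Fix in advance any infinite sequence of tasks, each lasting $\Delta\ge2$ steps. Suppose that the loss of each task is minimized, over all functions, by a function of kernel norm at most $B$. Run Algorithm~\ref{alg:lottery} with any base rule and $\alpha\le1/(6\Delta)$. Then on \emph{every} task the expected average regret is at most
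\[
C\Bigl(\frac{B^2}{\gamma\Delta}+\gamma+\frac B{\sqrt m}+B\alpha\Delta\Bigr),
\]
where $C$ is an absolute constant. Without the lottery, the same bound holds on the first task.
\end{theorem}

Combining the upper and lower bounds gives plasticity loss in its usual sense: regret rises over a sequence of i.i.d.\ tasks.

\begin{corollary}\label{cor:random}
In Example~\ref{ex:random} there are $B,\Gamma>0$, depending only on $\X$, with the following property. Fix $\Delta\ge2$ and $\gamma=B/\sqrt\Delta$. Use a silence-triggered rule with finite patience that spares neurons of age below $2\Delta$. Then, as $m\to\infty$:
\begin{enumerate}
\item[(a)] the regret on the first task is at most $2CB/\sqrt\Delta+o(1)$;
\item[(b)] $\liminf_{T\to\infty}R_T\ge\Gamma-O(1/m)$;
\item[(c)] if the lottery is added, the bound in (a) holds uniformly over all tasks.
\end{enumerate}
\end{corollary}

\textbf{Remarks.} The resets are the cause of the failure in Theorem~\ref{thm:regret}. Keep one nonlinear labeling in Example~\ref{ex:random} forever. The last sentence of Theorem~\ref{thm:repair}, with $\Delta=T$, shows that SGD without resets has regret near zero if $\gamma$ is small, $T$ is large and $m$ is larger still. With the same parameters, SNR has regret at least the linear gap, up to a small error.

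\section{Discussion and Limitations}\label{sec:discussion}

A test of inactivity is judged by its errors on one neuron. A network depends on the population of neurons that the test leaves behind, and our results show that these two criteria can conflict.

\textbf{Designing Reset Rules:} Under our assumptions, a rule that removes silent neurons must also remove fully active ones at a positive rate. A fixed replacement rate, as in CBP, is inefficient as a detector but guarantees a supply of fresh neurons. Our results also suggest reporting the fraction of always-on neurons next to the fraction of dead ones, since an inactivity rule drives the latter down even when it is doing harm.

\textbf{Limitations:} We analyze single-example SGD on finite input sets, without momentum, Adam or normalization layers. Assumption~\ref{as:half} fails for inputs that are symmetric about the origin when biases start at zero. The condition $\alpha H\le1/4$ is restrictive, and our general bound on $H$ is exponential in the patience. The theorems therefore do not contradict the good performance reported for SNR at benchmark scale, and we have run no experiments. Rules based on activation magnitudes or utilities can make healthy resets, so they need not collapse. Theorem~\ref{thm:deep} takes the width to infinity first, in a scaling where gradient steps barely move the hidden layers. Theorem~\ref{thm:repair} competes only with targets of bounded kernel norm. A version of Theorem~\ref{thm:law} for deep networks of finite width remains open.

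\appendix

\section{Plasticity and False Alarms with One Hidden Layer}\label{app:law}

\subsection{Supporting Propositions}

\begin{proof}[Proof of Proposition~\ref{prop:rules}]
A silent neuron has $\theta^+=\theta$, and weight decay preserves signs. So the set of inputs on which a neuron fires does not change while it stays silent.

(a) Suppose the neuron is silent on $x$. With probability at least $\pi^r$ the next $r$ inputs all equal $x$. It then stays silent until it is reset, which happens within these $r$ steps.

(b) The case $p=0$ is immediate. Any other exposed neuron has $\pi\le p\le1-\pi$. Let $k$ be the least integer with $(1-p)^{k-1}\le\eta$. Then $2\le k\le r$ and $(1-p)^{k-2}>\eta$. The next $k$ inputs all lie in the neuron's silent set with probability $(1-p)^k\ge\eta\pi^2$, and this forces a reset.

(c) A neuron that is silent on $x$ is reset at once if $x$ is the only input of $\mu_t$.

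(d) The Huber loss satisfies $l(u,y)\ge|u|-3/2$, so $|f(x)|\le3/2+\E[L_t(f)\mid\F_t]/\pi$. For the logistic loss, use $l(u,1)+l(u,-1)\ge|u|$.

(e) The event is invariant under scaling, so we may take $w=(g,b)$ standard Gaussian. Let $\tau=\sqrt{2\ln(4n)}$. A union bound gives $\max_{x}|g^\top x'|\le\tau$ with probability at least $1/2$. If also $b\ge2\tau$, the ratio of the minimum to the maximum is at least $(b-\tau)/(b+\tau)\ge1/3$. Hence $q\ge\frac12\Pp(b\ge2\tau)=n^{-4-o(1)}$.
\end{proof}

We track two nonnegative functions of a neuron, both positively homogeneous of degree two:
\[
\psi_1(\theta)=a^2+\norm w^2,\qquad \psi_2(\theta)=|a|\max_{x\in\X}\sigma(-w^\top x).
\]
The second vanishes on fresh neurons and on always-on neurons. Since $\sigma(z)=z+\sigma(-z)$,
\begin{equation}\label{eq:distpsi}
\dist(f_t,\Lin)\le\sum_j\psi_2(\theta_{j,t}).
\end{equation}

\begin{proposition}\label{prop:step}
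Let $\theta^+=(a^+,w^+)$ be given by \eqref{eq:sgd} with input $x$ and scalar $s$. Write $z=w^\top x$ and $z^+=(w^+)^\top x$.
\begin{enumerate}
\item[(a)] $\norm{\theta^+-\theta}\le|s|\norm\theta$.
\item[(b)] If $z>0$, then $\psi_1(\theta^+)-\psi_1(\theta)=s\bigl[(3-s^2\norm x^2)\,az+a^+z^+\bigr]$.
\item[(c)] If $|s|\le\alpha\le1/4$, then $\psi_2(\theta^+)-\psi_2(\theta)\le2\alpha\,\psi_1(\theta^+)\,\one\{\theta^+\text{ is exposed}\}$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) We have $|a^+-a|\le|s|\norm w$ and $\norm{w^+-w}\le|s||a|$.

(b) Here $a^+=a+sz$ and $z^+=z+sa\norm x^2$. Therefore
\begin{align*}
\psi_1(\theta^+)-\psi_1(\theta)&=4s\,az+s^2(z^2+a^2\norm x^2),\\
s\,a^+z^+&=s\,az+s^2(z^2+a^2\norm x^2)+s^3az\norm x^2 .
\end{align*}
Subtracting gives the claim.

(c) If $\theta^+$ is always-on, the left side is at most zero. Otherwise let $D=\max_{x'\in\X}\sigma(-w^\top x')\le\norm w$. Then
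\[
\psi_2(\theta^+)\le(|a|+\alpha\norm w)(D+\alpha|a|)\le\psi_2(\theta)+\Bigl(\alpha+\frac{\alpha^2}2\Bigr)\psi_1(\theta).
\]
By (a), $\psi_1(\theta)\le(1-\alpha)^{-2}\psi_1(\theta^+)$. Finally, $(1+\alpha/2)(1-\alpha)^{-2}\le2$ for $\alpha\le1/4$.
\end{proof}

\subsection{Counting Neurons}

Assume the hypotheses of Theorem~\ref{thm:law} and fix $T$. Since $H\ge1$, we have $\alpha\le1/4$. By Proposition~\ref{prop:step}(a), the weights up to time $T$ are bounded, so all expectations below are finite. Define the \emph{birth rate}
\[
\rho_T=\frac1{mT}\,\E[\text{number of neurons born at times }1,\dots,T].
\]

\begin{lemma}\label{lem:births}
$\displaystyle\phi_T\le\rho_T\le\frac1q\Bigl(\phi_T+\frac1T+\frac{4\alpha}\delta\Bigr)$.
\end{lemma}

\begin{proof}
Every reset causes a birth, which gives the first inequality. Call a neuron \emph{good} if its weights at birth lie in the event of Assumption~\ref{as:half}. A fresh draw is independent of the decision to make it, so the expected number of good neurons born by time $T$ is $q\,mT\rho_T$.

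We claim that a good neuron is always-on at every age $k\le\delta/(4\alpha)$ that it reaches. Given the scalars $s_t$, the update \eqref{eq:sgd} is positively homogeneous. We may therefore divide the neuron's weights by $\beta^k$ and ignore the decay. Let $A_k=|a|$ and $M_k=\max_x|w^\top x|$ at age $k$. One step changes $a$ by at most $\alpha M_k$ and each $w^\top x$ by at most $\alpha A_k$. Hence $A_k+M_k\le(1+\alpha)^kM_0$. By age $k$, each $w^\top x$ has moved by at most
\[
\bigl((1+\alpha)^k-1\bigr)M_0\le2\alpha kM_0\le\delta M_0/2 .
\]
It started at or above $\delta M_0$, which proves the claim.

So each good neuron is alive at time $T$, or ends in a healthy reset before $T$, or occupies its slot for more than $\delta/(4\alpha)$ of the times $1,\dots,T$. There are at most $m$ neurons of the first kind and at most $4\alpha mT/\delta$ of the third. Taking expectations and dividing by $qmT$ finishes the proof.
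\end{proof}

For $i\in\{1,2\}$, let $Q_i$ be the total of $\psi_i$ over all neurons at the end of their lives, with lives cut off at time $T$:
\[
Q_i=\sum_{t<T}\sum_{j\in S_t}\psi_i(\theta^+_{j,t})+\sum_j\psi_i(\theta_{j,T}).
\]
Weight decay can only lower $\psi_i$. Telescoping along each life gives
\begin{equation}\label{eq:telescope}
Q_i\le\sum_{\text{neurons born by }T}\psi_i(\theta\text{ at birth})+\sum_{t<T}\sum_j\bigl[\psi_i(\theta_{j,t}^+)-\psi_i(\theta_{j,t})\bigr].
\end{equation}
The next lemma says that what exposed neurons hold is paid for by what leaves the network.

\begin{lemma}\label{lem:charge}
For $i\in\{1,2\}$,
\[
\E\sum_{t\le T}\sum_j\psi_i(\theta_{j,t})\,\one\{\theta_{j,t}\text{ is exposed}\}\le\beta^2H\,\E[Q_i].
\]
\end{lemma}

\begin{proof}
Let $A_{j,t}$ be the event that $\theta_{j,t}$ is exposed and the event in Assumption~\ref{as:detect} occurs for it, at some step $u$. On $A_{j,t}$ the neuron receives no further gradient. Its term in $Q_i$ is therefore $\beta^{2(\min(u,T)-t)}\psi_i(\theta_{j,t})$, which is at least $\beta^{2r-2}\psi_i(\theta_{j,t})$. Also, $t$ is one of the last $r$ times of its life, cut off at $T$. Each term of $Q_i$ is thus used at most $r$ times, and
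\[
\sum_{t\le T}\sum_j\psi_i(\theta_{j,t})\one_{A_{j,t}}\le r\beta^{2-2r}Q_i .
\]
Now take expectations. The neuron $\theta_{j,t}$ is $\F_t$-measurable, and $\Pp(A_{j,t}\mid\F_t)\ge\xi$ when it is exposed.
\end{proof}

\subsection{The Flow of Norm and Nonlinearity}

Let $P_t=\sum_j\psi_1(\theta_{j,t})\one\{\theta_{j,t}\text{ is exposed}\}$. Lemma~\ref{lem:charge} gives
\begin{equation}\label{eq:P}
\beta^{-2}\sum_{t\le T}\E[P_t]\le H\,\E[Q_1].
\end{equation}

\begin{lemma}\label{lem:Q1}
$\E[Q_1]\le\frac43\,m\omega^2T\,\Err_T$.
\end{lemma}

\begin{proof}
Fix $t<T$, and let $I$ be the set of slots that fire on $x_t$. The other slots receive no gradient. Summing Proposition~\ref{prop:step}(b) over $I$,
\[
\sum_j\bigl[\psi_1(\theta_{j,t}^+)-\psi_1(\theta_{j,t})\bigr]\le3\alpha\norm{f_t}_\infty+\alpha\Bigl|\sum_{j\in I}a_j^+z_j^+\Bigr| .
\]
Fresh neurons have zero output weight, and slots outside $I$ have $z_j^+\le0$. Hence $f_{t+1}(x_t)=\beta^2\sum_{j\in I\setminus S_t}a_j^+\sigma(z_j^+)$. Using $z=\sigma(z)-\sigma(-z)$,
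\[
\sum_{j\in I}a_j^+z_j^+=\beta^{-2}f_{t+1}(x_t)-\sum_{j\in I\setminus S_t}a_j^+\sigma(-z_j^+)+\sum_{j\in I\cap S_t}a_j^+z_j^+ .
\]
We have $\beta^{-2}\le2$ and $|a_j^+z_j^+|\le\psi_1(\theta_{j,t}^+)/2$. A nonzero term of the middle sum belongs to a neuron that is exposed at time $t+1$. Therefore
\[
\Bigl|\sum_{j\in I}a_j^+z_j^+\Bigr|\le2\norm{f_{t+1}}_\infty+\frac{P_{t+1}}{2\beta^2}+\frac12\sum_{j\in S_t}\psi_1(\theta_{j,t}^+).
\]
Insert these bounds in \eqref{eq:telescope}, where each birth contributes $\omega^2$. Taking expectations and using \eqref{eq:P},
\[
\E[Q_1]\le m\omega^2T\rho_T+5\alpha TF_T+\frac{\alpha(H+1)}2\,\E[Q_1].
\]
The last coefficient is at most $\alpha H\le1/4$. The claim follows from Lemma~\ref{lem:births} and the identity $\alpha/(m\omega^2)=\alpha^2/\gamma$.
\end{proof}

\begin{lemma}\label{lem:Q2}
$\E[Q_2]\le4\alpha H\,\E[Q_1]$.
\end{lemma}

\begin{proof}
Births contribute nothing to \eqref{eq:telescope} when $i=2$. A neuron with $\theta_{j,t}^+$ exposed is either reset at step $t$ or exposed at time $t+1$. So Proposition~\ref{prop:step}(c) gives
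\[
Q_2\le2\alpha\Bigl(Q_1+\beta^{-2}\sum_{t\le T}P_t\Bigr).
\]
Now apply \eqref{eq:P} and $1+H\le2H$.
\end{proof}

\subsection{Plasticity and Regret Bounds}

\begin{proof}[Proof of Theorem~\ref{thm:law}]
A neuron $(a,w)$ contributes
\[
\Bigl(\sum_xv_x\sigma(w^\top x)\Bigr)^2+a^2\Bigl\lVert\sum_xv_x\,x\,\one\{w^\top x>0\}\Bigr\rVert^2
\]
to $K_t(v)$. For a neuron born at time $t$, this has mean $\omega^2k_0(v)$ given the decision to reset. Hence $\Pi_T(v)\ge\rho_T\ge\phi_T$.

The contribution is zero for an always-on neuron, because $\sum_xv_xx=0$. It is at most $\psi_1(\theta)$ for any neuron. So $K_t(v)\le P_t$, and the upper bound in \eqref{eq:law} follows from \eqref{eq:P} and Lemma~\ref{lem:Q1}.

Finally, $\psi_2$ vanishes on always-on neurons. By \eqref{eq:distpsi} and Lemmas~\ref{lem:charge}--\ref{lem:Q2},
\[
\sum_{t\le T}\E[\dist(f_t,\Lin)]\le H\,\E[Q_2]\le4\alpha H^2\,\E[Q_1]\le\tfrac{16}3H^2\gamma\,T\,\Err_T .\qedhere
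\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:regret}]
Let $\bar L=\frac1T\sum_t\E[L_t(f_t)]$. The zero function is linear and has loss at most $1$. So if $\bar L\ge1$, then $R_T\ge\Gamma_T$. Otherwise Assumption~\ref{as:coercive} gives $F_T\le2\kappa$. Since the loss is $1$-Lipschitz,
\[
L_t(f_t)\ge\inf_{f\in\Lin}L_t(f)-\dist(f_t,\Lin),
\]
and \eqref{eq:linear} gives the bound. An always-on neuron fires on $x_t$, so a silence-triggered rule makes no healthy resets. The last claim follows from $\alpha=\gamma/(m\omega^2)$.
\end{proof}

\section{Collapse of Deep Networks}\label{app:deep}

A \emph{sweep} is an interval of steps that contains, for each $x\in\X$, $r$ consecutive copies of $x$. Apply the strong law of large numbers to blocks of length $r|\X|$. It shows that, almost surely, there is $c_0>0$ such that $[t/2,t)$ contains at least $c_0t$ disjoint sweeps for all large $t$. Fix such an input sequence.

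Constants $C,c>0$ may change from line to line, but never depend on $m$, $t$ or the labels. ``With high probability'' and the symbols $O(\cdot)$ and $o(\cdot)$ refer to $m\to\infty$ with $t$ fixed, and the latter are meant in probability. For $u\in\R^N$ write $|u|=\norm u/\sqrt N$. A neuron in any layer is exposed if its preactivation is nonpositive at some $x\in\X$. We use one standard fact: an $m\times m$ matrix of independent $\mathcal N(0,2/m)$ entries has operator norm at most $3$ with high probability \citep[Corollary~5.35]{vershynin2010}.

\subsection{The Untrained Network}

For each layer $k$ and time $s$, draw an independent copy $(G_s^k,b_s^k)$ of the layer's initialization. A neuron born in slot $j$ at time $s$ uses row $j$ of this copy. The \emph{untrained network} uses these draws, the same inputs and the same rule, but takes no gradient steps. In it, each layer evolves independently of the draws in the layers above.

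Let $P_{s,t}^k$ be the coordinate projection onto the slots of layer $k$ whose occupant at time $t$ was born at time $s$. Let $D_{s,t}^k=\sum_{s'\le s}P_{s',t}^k$ and $D^0_{s,t}=I$. An incoming weight is set to zero when the neuron that feeds it is replaced later. Hence
\begin{equation}\label{eq:frozen}
W_t^k=\sum_{s\le t}P_{s,t}^kG_s^kD_{s,t}^{k-1},\qquad
z_t^k(x)=\sum_{s\le t}P_{s,t}^kZ_{s,t}^k(x),
\end{equation}
where $Z_{s,t}^k(x)=b_s^k+G_s^kD_{s,t}^{k-1}h_t^{k-1}(x)$. Let $E_t^k$ be the projection onto the exposed slots.

\begin{lemma}\label{lem:settle}
In the untrained network, for each layer $k$ and time $t$, with high probability, for all $x\in\X$,
\[
|h_t^k(x)|\le C,\qquad |h_{t+1}^k(x)-h_t^k(x)|+|E_t^kz_t^k(x)|\le Ce^{-ct}.
\]
\end{lemma}

\begin{proof}
We use induction on $k$. Condition on the lower layers, on the event that their bounds hold at all times up to $t+1$. Put $V_{s,u}(x)=D_{s,u}^{k-1}h_u^{k-1}(x)$. Only exposed neurons are reset, so at these times
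\[
|V_{s,u}(x)|\le C,\qquad|V_{s,u+1}(x)-V_{s,u}(x)|\le Ce^{-cu}.
\]
For $k=1$ this holds because $V_{s,u}(x)=x$.

The slots of layer $k$ are now i.i.d. Fix one, and write $Z_{s,u}(x)$, $b_s$ and $z_u(x)$ for its coordinates. The process $Z_{s,u}(x)-b_s$ is centered Gaussian and independent of $b_s$. Its standard deviation is at most $C$, and that of its increment from $u$ to $u+1$ is at most $Ce^{-cu}$.

\emph{Step 1: there are few births.} Summing the increments gives
\[
\E\max_{x\in\X,\ s\le u\le t}|Z_{s,u}(x)-b_s|\le C_1,
\]
with $C_1$ independent of $s$ and $t$. By Markov's inequality, with probability at least $q_1=\frac12\Pp(b_s>2C_1)$ the draw at time $s$ has $Z_{s,u}(x)>0$ for all $x$ and all $u\in[s,t]$. A neuron with such a draw is not reset before $t$. Whether a birth occurs at time $s$ depends only on earlier draws. So the slot has more than $i$ births by time $t$ with probability at most $(1-q_1)^i$.

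\emph{Step 2: late sign changes are rare.} For each $s\le t$ and $x$, consider $u\mapsto Z_{s,u}(x)$ on the integers in $[\max(s,t/2),t]$. Its total variation has mean at most $Ce^{-ct}$. It can change sign only if its first value is at most this variation in absolute value. Since $b_s$ is independent of the rest and has density below $1/2$, this has probability at most $Ce^{-ct}$. By a union bound, no such sign change occurs, except with probability $Cte^{-ct}$.

\emph{Step 3: exposure is rare.} Suppose that no such sign change occurs. Then each occupant of the slot has a fixed silent set during $[t/2,t]$. If that set is empty for some occupant, it remains in the slot and is always-on at time $t$. So if the slot is exposed at $t$, every occupant during $[t/2,t]$ has a nonempty silent set. As the rule has patience $r$, each sweep then contains a reset, and the slot has more than $c_0t$ births when $t$ is large. Steps 1 and 2 give
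\[
\Pp(\text{the slot is exposed at time }t)\le Ce^{-ct}.
\]

\emph{Step 4: moments.} For $u\in\{t,t+1\}$, the scalar $z_u(x)$ is one of the $Z_{s,u}(x)$ with $s\le u$, so $\E[z_u(x)^4]\le Ct$. By Cauchy--Schwarz and Step 3,
\[
\E\bigl[z_u(x)^2\,\one\{\text{exposed at }t\}\bigr]\le Ce^{-ct}.
\]
If the slot is not exposed at $t$, it is not reset. In that case $(z_{t+1}(x)-z_t(x))^2$ is at most $\sum_{s\le t}(Z_{s,t+1}(x)-Z_{s,t}(x))^2$, which has mean at most $Cte^{-ct}$. Chebyshev's inequality over the $m$ slots now gives the second bound of the lemma. It also gives $|h_1^k(x)|\le C$, and summing the increments gives the first bound.
\end{proof}

The same Gaussian moment bounds show that the coordinates of $h_t^k(x)$ and $Z_{s,t}^k(x)$ have empirical fourth moment $O(1)$. By Cauchy--Schwarz,
\begin{equation}\label{eq:few}
\text{restricting either vector to any set of $o(m)$ coordinates leaves $|\cdot|=o(1)$.}
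\end{equation}

\subsection{The Trained Network}

Hats denote quantities in the trained network, built from the same draws. Its output weights are $a_t$.

\begin{lemma}\label{lem:compare}
For each $k$, $t$ and $x$, we have $|\hat z_t^k(x)-z_t^k(x)|=o(1)$.
\end{lemma}

\begin{proof}
We prove the claim by induction on $t$, together with the following statements, which are trivial at $t=1$.
\begin{enumerate}
\item[(i)] In each layer, the firing records before step $t$ agree in the two networks in all but $o(m)$ slots. The birth times then agree in the same slots.
\item[(ii)] $\hat W_t^k$ is within $O(1/m)$ of $\sum_s\hat P_{s,t}^kG_s^k\hat D_{s,t}^{k-1}$ in Frobenius norm, the bias vector is within $O(1/m)$ of $\sum_s\hat P_{s,t}^kb_s^k$ in Euclidean norm, and $\norm{a_t}=O(m^{-1/2})$.
\end{enumerate}
Assume (i) and (ii) at time $t$, and go up through the layers. Suppressing $t$ and $x$,
\begin{align*}
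\hat z^k-z^k={}&\sum_s\hat P_s^kG_s^k\Bigl[\hat D_s^{k-1}(\hat h^{k-1}-h^{k-1})+(\hat D_s^{k-1}-D_s^{k-1})h^{k-1}\Bigr]\\
&+\sum_s(\hat P_s^k-P_s^k)Z_s^k+e,
\end{align*}
where $|e|=o(1)$ by (ii). The bracket is zero for $k=1$. For $k\ge2$ it is $o(1)$ by the claim for layer $k-1$, by (i) and by \eqref{eq:few}, and $G_s^k$ has operator norm $O(1)$. The second sum is $o(1)$ by (i) and \eqref{eq:few}. This proves the claim at time $t$.

For $\epsilon>0$, the expected fraction of coordinates of $z_t^k(x_t)$ in $[-\epsilon,\epsilon]$ is at most $t\epsilon$. Indeed, each coordinate is one of $t$ variables with density below $1/2$. The remaining coordinates on which $\hat z_t^k(x_t)$ has a different sign form a fraction at most $|\hat z_t^k(x_t)-z_t^k(x_t)|^2/\epsilon^2=o(1)$. Since $\epsilon$ is arbitrary, (i) holds at time $t+1$.

By (ii), the matrices $\hat W_t^k$ with $k\ge2$ have operator norm $O(1)$. The gradient of the output in each $\hat z^k$ therefore has Euclidean norm $O(m^{-1/2})$. Activations have Euclidean norm $O(\sqrt m)$. So the gradient in each hidden layer's parameters has norm $O(1)$, and these parameters move by $O(1/m)$. The output weights move by $O(m^{-1/2})$. A reset only sets entries of $a$, or of the accumulated updates, to zero. Hence (ii) holds at time $t+1$.
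\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:deep}]
Let $v\in\R^\X$ satisfy $\sum_xv_x=0$, $\sum_xv_xx=0$ and $\sum_x|v_x|=1$. In the untrained network, put $N_k=|\sum_xv_xh_t^k(x)|$.

Lemma~\ref{lem:settle} gives $|h_t^k(x)-z_t^k(x)|\le|E_t^kz_t^k(x)|\le Ce^{-ct}$ with high probability. The first preactivation is affine in $x$, so $N_1\le Ce^{-ct}$. For $k\ge2$, \eqref{eq:frozen} shows that $W_t^k$ has operator norm at most $3t$, so $N_k\le3tN_{k-1}+Ce^{-ct}$. Thus $N_J\le Ct^Je^{-ct}$.

In the trained network, Lemmas~\ref{lem:settle} and~\ref{lem:compare} give $\sqrt m\norm{a_t}\le\gamma\sum_{u<t}|\hat h_u^J(x_u)|\le Ct$ with high probability. By Cauchy--Schwarz and Lemma~\ref{lem:compare}, with high probability the absolute value of $\sum_xv_xf_t(x)$ is at most
\[
Ct\,\bigl(N_J+o(1)\bigr)\le Ce^{-ct}.
\]
Apply this to a basis of the annihilator of $\mathrm{Aff}$. All norms on the finite-dimensional space $\R^\X/\mathrm{Aff}$ are equivalent, and the theorem follows.
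\end{proof}

\section{Negative Result for the Perfect Detector}\label{app:oracle}

\begin{proof}[Proof of Theorem~\ref{thm:oracle}]
Write a neuron as $(a,w_1,w_2)$. A step on $(e_2,+1)$ has $s=\alpha/(1+e^{f(e_2)})\in(0,1)$. It maps $(a,w_2)$ to $(a+sw_2,\,w_2+sa)$ if $w_2>0$. A step on $(e_1,-1)$ has $s'=\alpha/(1+e^{-f(e_1)})\in(0,1)$. It maps $(a,w_1)$ to $(a-s'w_1,\,w_1-s'a)$ if $w_1>0$. Nothing else changes. Let
\[
U=\{(a,w_1,w_2):\ w_2>0,\ a>\sigma(w_1)\}.
\]
This set is invariant under both steps. The first raises $a$ and $w_2$. The second, when $w_1>0$, keeps $a$ positive and multiplies $a-w_1$ by $1+s'$.

Suppose that Task A ran forever, with or without the detector. Then $\sum_ts_t=\infty$. Otherwise Proposition~\ref{prop:step}(a) would keep the weights bounded, and $s_t$ would be bounded away from zero. A neuron born with $w_2>0$ is never reset. Its $w_2$ does not decrease and its $w_1$ is constant, so $a\to\infty$ and it enters $U$.

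(a) The detector redraws each slot until $w_2>0$. So for large $T_A$, with probability at least $1-\varepsilon$, all neurons are in $U$ when Task B begins. They stay in $U$ and fire on $e_2$, so none is ever reset again. All output weights are positive, so $f_t(e_1)\ge0$ and $L_t(f_t)\ge\frac12\ln2$.

(b) Call a neuron a \emph{reserve} if it starts with $w_2\le0<w_1$. For large $T_A$, with probability at least $1-\varepsilon-2(3/4)^m$, there is a reserve, there is a neuron with $w_2>0$, and all neurons with $w_2>0$ are in $U$ when Task B begins. Neurons of neither kind never fire. Almost surely both examples occur infinitely often.

A reserve is unchanged by steps on $e_2$. It keeps $a\le0$, and its $w_1$ does not decrease. The sum of the $s'$ is infinite. Otherwise the reserves would stay bounded, so $f_t(e_1)$ would be bounded below and $s'$ would be bounded away from zero. Hence each reserve has $aw_1\to-\infty$.

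For a neuron in $U$, the difference $a-w_1$ is positive and does not decrease. While $w_1>0$, each step on $e_1$ lowers $w_1$ by $s'a\ge s'(a-w_1)$. So after a finite time all neurons in $U$ are silent on $e_1$, and $f_t(e_1)\to-\infty$. From then on these neurons change only on $e_2$, and the argument for Task A gives $f_t(e_2)\to\infty$. Thus $L_t(f_t)\to0$.
\end{proof}

\section{Regret Guarantees for the Lottery}\label{app:repair}

\begin{proof}[Proof of Theorem~\ref{thm:repair}]
Let $\epsilon=1/\Delta$. Fix a task with steps $t_0,\dots,t_0+\Delta-1$ and minimizer $f^*(x)=\E_\nu[c(w)\sigma(w^\top x)]$. Let $\varrho_t=\E[L_t(f_t)-L_t(f^*)]\ge0$, and let $h_t\in\R^m$ be the activations on $x_t$.

\emph{The comparator.} For $t_0\le t\le t_0+\Delta$, let $A_t$ be the set of slots whose last lottery reset before step $t$ took place during the previous task. For the first task, let $A_t$ be the set of slots with no lottery reset so far. A slot lies in $A_t$ with probability
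\[
p_t=p_{t_0}(1-\epsilon)^{t-t_0}\ge(1-e^{-1})/4\ge1/7 .
\]
The neuron born at that reset, or at time $1$, has age below $2\Delta$, so the base rule has not removed it. Let $w_j^0$ be its weight at birth, and define
\[
u_{j,t}=\frac{c(w_j^0)\,\one\{j\in A_t\}}{mp_t}.
\]
This depends only on the lottery coins and fresh draws of slot $j$, which we may take to be drawn in advance. The slots therefore give i.i.d.\ terms, and
\[
\E\norm{u_t}^2\le U:=\frac{7B^2}{m\omega^2}=\frac{7\alpha B^2}\gamma,\qquad \E\sum_j|u_{j,t}|\le\frac B\omega .
\]
For each $x$, the sum $\sum_ju_{j,t}\sigma((w_j^0)^\top x)$ has mean $f^*(x)$ and variance at most $7B^2/m$. By Proposition~\ref{prop:step}(a), a neuron in $A_t$ has moved by at most $((1+\alpha)^{2\Delta}-1)\omega\le4\alpha\Delta\omega$ since birth. Since $x_t$ is independent of the past,
\[
\E|u_t^\top h_t-f^*(x_t)|\le\zeta:=B\bigl(3m^{-1/2}+4\alpha\Delta\bigr).
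\]

\emph{The gradient step.} The occupant of any slot has age at least $k$ with probability at most $(1-\epsilon)^k$. Using $(1+\alpha)^2\le1+3\alpha$ and $\alpha\le\epsilon/6$,
\[
\E\norm{h_t}^2\le m\omega^2\sum_{k\ge0}\epsilon(1-\epsilon)^k(1+\alpha)^{2k}\le\frac{m\omega^2\epsilon}{\epsilon-3\alpha}\le2m\omega^2 .
\]
Let $D_t=\E\norm{a_t-u_t}^2$. We have $a_t^+=a_t+s_th_t$, and convexity gives
\[
s_t\bigl(f_t(x_t)-u_t^\top h_t\bigr)\le\alpha\bigl[l(u_t^\top h_t,y_t)-l(f_t(x_t),y_t)\bigr].
\]
Expanding the square and using the Lipschitz property of $l$,
\begin{equation}\label{eq:ogd}
\E\norm{a_t^+-u_t}^2\le D_t-2\alpha\varrho_t+2\alpha(\zeta+\gamma).
\end{equation}

\emph{The resets.} The base rule zeroes only coordinates at which $u_t$ is zero. Its result $\tilde a$ thus satisfies $\norm{\tilde a-u_t}\le\norm{a_t^+-u_t}$. With probability $\epsilon$ the lottery zeroes a coordinate of both vectors. Otherwise that coordinate of $u$ is divided by $1-\epsilon$. Averaging over the coins,
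\begin{align*}
\E_{\mathrm{coins}}\norm{a_{t+1}-u_{t+1}}^2
&=\norm{\tilde a-u_t}^2-\epsilon\norm{\tilde a}^2+\frac\epsilon{1-\epsilon}\norm{u_t}^2\\
&\le\Bigl(1-\frac\epsilon2\Bigr)\norm{\tilde a-u_t}^2+3\epsilon\norm{u_t}^2 ,
\end{align*}
where we used $\norm{\tilde a}^2\ge\frac12\norm{\tilde a-u_t}^2-\norm{u_t}^2$. With $M=2\alpha\Delta(\zeta+\gamma)+3U$, this and \eqref{eq:ogd} give
\begin{equation}\label{eq:recursion}
D_{t+1}\le\Bigl(1-\frac\epsilon2\Bigr)D_t-\alpha\varrho_t+\epsilon M .
\end{equation}

\emph{From task to task.} By \eqref{eq:recursion}, $D_{t_0+\Delta}\le e^{-1/2}D_{t_0}+M$. Changing to the next task's comparator raises $\sqrt D$ by at most $2\sqrt U\le1.2\sqrt M$. So the initial value $D'$ for the next task satisfies
\[
\sqrt{D'}\le0.78\sqrt{D_{t_0}}+2.2\sqrt M .
\]
Since $D_1\le U\le M$, induction gives $D_{t_0}\le100M$ for every task. Summing \eqref{eq:recursion} over one task,
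\[
\frac1\Delta\sum_{t=t_0}^{t_0+\Delta-1}\varrho_t\le\frac{101M}{\alpha\Delta}=202(\zeta+\gamma)+\frac{2121B^2}{\gamma\Delta}.
\]

Without the lottery there are no resets during the first task. Take $A_t$ to be all slots and $p_t=1$. Then $\norm{h_t}^2\le(1+\alpha)^{2\Delta}m\omega^2\le2m\omega^2$, so \eqref{eq:ogd} holds with $D_{t+1}$ on the left. Summing it gives the bound.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:random}]
No two points of $\X$ are parallel. The functions $w\mapsto\sigma(w^\top x)$ therefore have their kinks on distinct hyperplanes and are linearly independent. By homogeneity and continuity they are also linearly independent in $L^2(\nu)$. So every function on $\X$ has finite kernel norm. Let $B$ bound the kernel norms of the $2^n$ labelings, each of which has zero loss on its own task. Parts (a) and (c) follow from Theorem~\ref{thm:repair}, after conditioning on the labels, since $\alpha=\gamma/m\to0$.

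Since $n>d$ and the labelings span $\R^\X$, some labeling is not linear. So the expected loss $\Gamma$ of the best linear model is positive, and $\Gamma_T=\Gamma$ for all $T$. Assumption~\ref{as:half} holds because the last coordinate is positive. Assumptions~\ref{as:detect} and~\ref{as:coercive} hold by Proposition~\ref{prop:rules}(a) and (d), with constants independent of $m$. Part (b) now follows from Theorem~\ref{thm:regret}.
\end{proof}

\end{document}
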